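\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\title{Optimal running times for least squares with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove unconditional lower bounds on the time needed to solve least-squares
problems and linear systems. The algorithm has adaptive random access to the exact
data and may perform any computation. Only its working memory is limited, and this
memory is large enough to hold many copies of the solution. For dense $n\times d$
matrices with $O(\log n)$-bit entries and a memory of $d(\log n)^{1-\gamma}$ words,
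accuracy $n^{-l}$ requires $\Omega(lnd)$ time when $d\ge\log n$ and $l$ lies between a
constant and a multiple of $\log\log n$. On tall matrices this matches Q-SVRG, whose
logarithmic gain over SVRG is therefore the best possible. At higher precision, a
$d\times d$ system requires $\Omega(d^2\log d)$ time with $d^{2-\gamma}$ words of memory.
For block-sparse systems with a fixed condition number $\chi$ and a fixed accuracy
$\epsilon$, we show that $\Omega(\chi\log(1/\epsilon))$ passes are necessary when the number of
bits of memory is sublinear in the number of non-zero entries. This matches
conjugate gradients on the normal equations and accelerated SVRG.
\end{abstract}

\section{Introduction}
Large linear models are usually fitted by iterative methods, which keep a few vectors
in memory and return to the data many times. Given an $n\times d$ matrix $X$ of rank
$d$, with rows $x_1,\dots,x_n$, and a vector $Y\in\R^n$, the task is to approximate the
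minimizer $\theta^*$ of
\begin{equation}\label{eq:ls}
f(\theta):=\frac1{2n}\|X\theta-Y\|^2 .
\end{equation}
Let $\chi$ be the ratio of the extreme singular values of $X$, and let
$\kappa:=n\max_i\|x_i\|^2/\lambda_{\min}(X^TX)$. Conjugate gradients on the normal
equations reach accuracy $\epsilon$ after $O(\chi\log(1/\epsilon))$ passes over $X$. The
SVRG method \citep{JZ} needs $O((1+\kappa/n)\log(1/\epsilon))$ passes, and its
accelerated version \citep{AZ} needs $O((1+\sqrt{\kappa/n})\log(1/\epsilon))$. A lower
bound of \citet{LZ} suggests that the last rate is final. However, when $n\gg\kappa$,
the Q-SVRG algorithm of \citet{K} uses only $O(1+\log(1/\epsilon)/\log(n/\kappa))$ passes,
a rate found earlier for general finite sums by \citet{HLOY}. It escapes the lower
bound because it lies slightly outside the class of methods which that bound covers.

This raises the question of whether a method outside the usual classes could be
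faster still. Lower bounds for gradient oracles cannot settle it, because an algorithm
for \eqref{eq:ls} sees the entries of $X$, and one pass determines the problem. What
distinguishes the methods above is their small memory. \citet{SSV} asked whether any
gap can be proved between memory-bounded and unrestricted algorithms when the examples
lie in read-only storage and may be consulted repeatedly.

We prove such gaps, and they are tight in two regimes. No assumption is made on the
order of the reads, on the form of the iterates or on the operations performed.
\begin{enumerate}
\item On tall dense matrices, accuracy $n^{-l}$ takes $\Theta(lnd)$ reads of individual
entries when the memory has $d(\log n)^{1-\gamma}$ words. This holds for every large
constant $l$, and for $l$ up to a multiple of $\log\log n$. The upper bound is
attained by Q-SVRG.
\item The lower bound holds for every aspect ratio. In particular, solving a dense
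$d\times d$ system to high precision with $d^{2-\gamma}$ words of memory takes
$\Omega(d^2\log d)$ time, even if $\chi\le2$. With $O(d^2)$ words, one pass is enough.
\item On block-sparse systems with fixed $\chi$ and $\epsilon$, the running time on a
random-access machine with sublinear memory is at least a constant times
$\chi\log(1/\epsilon)$ times the input length in machine words. The dependence of
conjugate gradients and of accelerated SVRG on the condition number is thus optimal.
\end{enumerate}
To our knowledge, no superlinear time lower bound for least squares or linear systems
was known in a general random-access model whose memory can hold the solution.

\subsection{Other related work}
\citet{WS} give lower bounds for finite sums accessed through gradient and proximal
oracles. \citet{HLOY} show that their rate is optimal among oblivious linear iterative
methods. \citet{Sim} and \citet{DEM} treat algorithms that access a matrix only through
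matrix-vector products. Memory lower bounds for regression are known when each example
is seen once \citep{SSV,DKS,OAI}, and for parity learning with a constant number of
passes in a fixed order \citep{LTWY}.

Our model is the branching program of \citet{BC}. \citet{Ab} proves time-space
tradeoffs for linear algebra in this model. The method exploits outputs that are
longer than the memory, and gives no superlinear bound once the solution fits in it.
For decision problems, \citet{BJS}, \citet{Aj} and \citet{BSSV} obtain slightly
superlinear bounds by finding a large combinatorial rectangle on which the program is
constant. We follow them in paying for adaptivity by a union bound over sets of input
variables. One rectangle is not enough here, because a guessed solution of
\eqref{eq:ls} can be checked in a single pass. We count rounds of communication
instead, in the spirit of pointer chasing \citep{NW}. Lemma~\ref{le:meander} is a
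version of a lemma of \citet{AM}, and Lemma~\ref{le:spread} is in the style of
\citet{Ka}. Testing one memory state against many independent vectors is a familiar
idea in lower bounds for matrix-vector data structures \citep{CGL,CKL}.

Section~\ref{se:model} defines the model and states the two main theorems.
Section~\ref{se:examples} compares them with known algorithms. The theorems are proved
in the appendices. Logarithms are in base $2$, and $\|\cdot\|$ is the Euclidean or the
operator norm.

\section{The model and the lower bounds}\label{se:model}
The matrix $X$ is stored in read-only cells. The vector $Y$ is known to the algorithm
at no cost. We make two assumptions.
\begin{description}
\item[Assumption 1 (A1).] At each step the algorithm reads one cell. Its address is an
arbitrary function of the step number and of the current state. The next state is an
arbitrary function of the step number, the current state and the content of the cell.
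\item[Assumption 2 (A2).] The state has $S$ bits. The initial state is fixed, and the
output $\hat\theta$ is an arbitrary function of the final state.
\end{description}
A randomized algorithm is a mixture of such algorithms, so random bits are free and
need not be stored. A random-access machine with $S$ bits of working storage satisfies
A1 and A2, whatever its instruction set, and its running time is at least its number
of reads. The output has \emph{accuracy} $\epsilon$ if
$\|\hat\theta-\theta^*\|\le\epsilon\|\theta^*\|$. Probabilities refer to both the input and
the random bits. By averaging, it suffices to prove the theorems for deterministic
algorithms.

\subsection{The worst-case analysis}
In the first theorem, a cell holds one entry of $X$. The parameter $w$ plays the role
of a word length, and the memory has room for $M$ vectors of $d$ words.

\begin{theorem}\label{th:dense}
There is an absolute constant $C\ge1$ with the following property. Let $n\ge d$, with
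$d$ even, and let $k$, $M$ and $w$ be positive integers such that
\begin{equation}\label{eq:hyp}
w\ge C\log n\qquad\text{and}\qquad \min(w,d)\ge 2^{Ck}M .
\end{equation}
Then there are a vector $Y$ and a random $n\times d$ matrix $X$, whose entries are
multiples of $2^{-2w}$ in $[-1,1]$, such that $\chi\le2$, $\kappa\le8d$, and the following
holds. An algorithm with $S\le Mdw$ that reads at most $knd$ entries attains accuracy
$2^{-Ckw}$ with probability at most $1/4$.
\end{theorem}

In the second theorem, the matrix is stored in block-sparse form. A cell holds one
\emph{block row}, that is, the non-zero entries of $B$ consecutive rows. The block
height $B$ may grow so slowly that a cell fits in $O(1)$ machine words.

\begin{theorem}\label{th:sparse}
Fix $\rho\in[1/2,1)$ and an integer $k\ge1$. There is an integer $g$ with the following
property. Let $V$ and $B$ tend to infinity at arbitrary rates, with $V$ a multiple of
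$g$, and let $n=d=2VB$. There are a vector $Y$ and a random $d\times d$ matrix $X$ such
that:
\begin{enumerate}
\item each of the $2V$ block rows of $X-I$ vanishes outside $gB$ consecutive columns,
whose location is deterministic, and its entries are multiples of $B^{-2}$ in $[-1,1]$;
\item $\|X-I\|\le\rho+o(1)$, so that eventually $\chi\le3/(1-\rho)$ and
$\kappa\le9n/(1-\rho)^2$;
\item an algorithm with $S=o(dB)$ that reads at most $kV$ block rows attains accuracy
$\rho^{12k}/3$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

The two proofs have the same plan. The solution is a series whose terms are products
of parts of $X$ applied to a vector. We isolate products whose factors are not read in
the right order. Once the relevant features of the access pattern are fixed, an
induction on the factors shows that such a product can be predicted only with
\emph{exponentially small} probability. This probability is small enough for a union
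bound over the features, which removes any restriction on adaptivity.
Theorem~\ref{th:dense} uses a single product, whose factors are very small parts of
$X$. Theorem~\ref{th:sparse} uses a constant fraction of all products of each large
length, so that nothing is lost in the rate.

\section{Examples}\label{se:examples}
Throughout this section, $\gamma\in(0,1/2)$ is fixed and $d$ is even.

\subsection{Tall least-squares regressions}
\begin{corollary}\label{co:tall}
There are constants $l_0$ and $c=c(\gamma)>0$ such that the following holds for large
$n$. Let $\log n\le d\le n^{1-\gamma}$ and $l_0\le l\le c\log\log n$. Consider problems
\eqref{eq:ls} with $O(\log n)$-bit entries and $\kappa\le8d$, and algorithms with
$d(\log n)^{1-\gamma}$ words of $\lceil C\log n\rceil$ bits. The number of entries that
must be read to attain accuracy $n^{-l}$ with probability $2/3$ is $\Theta(lnd)$.
Q-SVRG attains this bound with $O(lnd)$ arithmetic operations.
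\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{th:dense} with $w=\lceil C\log n\rceil$,
$M=\lceil(\log n)^{1-\gamma}\rceil$ and $k=\lfloor l/(2C^2)\rfloor$.

For the upper bound, run Q-SVRG with uniformly sampled rows, step-size
$\alpha=1/\max_i\|x_i\|^2$ and $n$ inner iterations per epoch. By Theorem~2.1 of
\citet{K}, an epoch multiplies the expected optimality gap by at most
$9\kappa/n\le72n^{-\gamma}$. Hence $O(l/\gamma)$ epochs suffice. Each uses $O(nd)$ reads
and operations, and $O(d)$ numbers are stored. The linear part $I-\alpha x_i^Tx_i$ of an
inner iteration has norm at most $1$. Over an epoch, the distance to $\theta^*$ and the
rounding errors therefore grow by at most a polynomial factor. Since $\theta^*=0$ or
$n^{-O(1)}\le\|\theta^*\|\le n^{O(1)}$, it is enough to keep $O(l)$ words per number.
This respects the memory bound.
\end{proof}
For the class of problems in the corollary, $l$ is of order
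$\log(1/\epsilon)/\log(n/(8d))$. Thus the gain of Q-SVRG cannot be increased by any other
use of the quadratic structure within this memory.

\subsection{Dense linear systems}
Taking $n=d=w$, $M=\lceil d^{1-\gamma}\rceil$ and
$k=\lfloor\gamma\log(d)/(2C)\rfloor$ in Theorem~\ref{th:dense} gives the following.
\begin{corollary}
An algorithm with $d^{2-\gamma}$ words of $d$ bits, which solves $d\times d$ systems with
$O(d)$-bit entries and $\chi\le2$ to accuracy $d^{-d}$ with probability $2/3$, reads
$\Omega(d^2\log d)$ entries in the worst case.
\end{corollary}
Here a read returns a whole entry. The memory exponent cannot be improved, because
$O(d^2)$ words can store the input. With $w=\lceil C\log d\rceil$, the theorem gives
$\Omega(d^2\log\log d)$ reads for accuracy $d^{-\log\log d}$ and $d(\log d)^{1-\gamma}$
words of memory. Downloading a row can be simulated with $d$ reads and $O(d)$ extra
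words. These bounds therefore imply $\Omega(d\log d)$ and $\Omega(d\log\log d)$ downloads
respectively, against $d$ without a memory constraint. This is a gap of the kind
sought by \citet{SSV}.

\subsection{Ill-conditioned block-sparse systems}
Take $B=\lfloor(\log V)^{1/3}\rfloor$ in Theorem~\ref{th:sparse}. A block row and its
location then occupy $O(1)$ words of $\log V$ bits, and the input has $\Theta(V)$ words.
\begin{corollary}
Fix $\rho\in[1/2,1)$ and $\epsilon\le2^{-14}$. For large $V$, there are such systems, with
$\chi\le3/(1-\rho)$, on which the least time needed by a random-access machine with
$o(dB)$ bits of memory to attain accuracy $\epsilon$ with probability $2/3$ is
\[
\Theta\Big(\frac{V}{1-\rho}\log\frac1\epsilon\Big).
\]
The implied constants are absolute.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:sparse} with
$k=\lfloor\log(1/(3\epsilon))/(12\log(1/\rho))\rfloor$. For the upper bound, repeat
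$\theta\gets Y-(X-I)\theta$ a total of $O(\log(1/\epsilon)/(1-\rho))$ times, rounding to
multiples of $1/B$. For the instances of Appendix~\ref{se:sparse}, the coordinates of the
iterates are bounded independently of $V$ and $B$, and $\|Y\|^2=V$. The relative rounding
error is thus $o(1)$, and $O(d\log B)$ bits are stored. The update of one block row
involves $o(\log V)$ bits of numerical data, located in $O(1)$ words. It takes constant
time with a precomputed table of size $V^{o(1)}$.
\end{proof}
The lower bound amounts to $\Omega(\chi\log(1/\epsilon))$ passes, and to
$\Omega(\sqrt{\kappa/n}\log(1/\epsilon))$ passes. These are the rates of conjugate gradients
on the normal equations and of accelerated SVRG.

\section*{Conclusion}
With limited memory, the rates of the standard iterative methods for least squares are
optimal among all algorithms in two regimes: tall dense problems at polynomial
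accuracy, and ill-conditioned block-sparse problems at fixed accuracy. The results have
three limitations. The number of passes that we certify is at most logarithmic in the
dimension. Theorem~\ref{th:dense} reaches nearly quadratic memory only for long words.
Theorem~\ref{th:sparse} is asymptotic, and it charges for reading block rows. We do not
know whether its analogue holds when each scalar entry is charged separately.

\appendix
\section{A sampling lemma}
Both proofs use the next lemma once per factor. In the applications, $\tau$ is the
transcript of a deterministic protocol between the holders of $\xi$ and $z$. The inputs
that produce a given transcript then form a product set.

\begin{lemma}\label{le:sample}
Let $\xi$ and $z$ be independent, and let the law of $z$ be at most $A\lambda$, where
$\lambda$ is a probability measure. Let $\tau=\tau(\xi,z)$ take at most $N$ values, each
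on a product set, and let $L\ge1$ be an integer. For every value $t$ of $\tau$, let
$\mathcal E_t$ be a set of pairs $(\xi,z)$. Suppose that every sequence
$\xi^1,\dots,\xi^{i-1}$, $1\le i\le L$, is assigned a set of \emph{exceptional} values of
$\xi$, whose probability given $\tau=t$ is at most $p(t)$. Suppose also that
\[
\lambda\{z:(\xi^i,z)\in\mathcal E_t\text{ for }1\le i\le L\}\le q^L
\]
whenever no $\xi^i$ is exceptional for its predecessors. Then
\[
\Pr((\xi,z)\in\mathcal E_\tau)\le \E\,p(\tau)+(AN)^{1/L}q .
\]
\end{lemma}
\begin{proof}
Condition on $\tau=t$, an event of probability $P_t>0$. Then $\xi$ and $z$ remain
independent, and the law of $z$ is at most $(A/P_t)\lambda$. Let $\phi(z)$ be the
probability, over $\xi$, that $(\xi,z)\in\mathcal E_t$. For fixed $z$, draw independent
copies $\xi^1,\dots,\xi^L$ one at a time. With probability at least $(\phi(z)-p(t))_+^L$,
none is exceptional and all the pairs $(\xi^i,z)$ lie in $\mathcal E_t$. Integrating over
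$z$ shows that the conditional mean of $(\phi(z)-p(t))_+^L$ is at most $Aq^L/P_t$. By
Jensen's inequality, the conditional mean of $\phi(z)$ is at most
$p(t)+(A/P_t)^{1/L}q$. Finally, $\sum_tP_t^{1-1/L}\le N^{1/L}$ by concavity.
\end{proof}

\section{Proof of Theorem~\ref{th:dense}}
Set $D:=d/2$, $\nu:=\lfloor n/d\rfloor$, $\eta:=2^{-w}$, and
\begin{gather*}
K:=256k,\qquad R:=2K+2,\qquad \Lambda:=4^{K+1},\qquad
L:=2^{18}R^3\Lambda^3M,\qquad \Delta:=64\Lambda L,\\
\delta:=\frac1{8\Lambda^2},\qquad h:=\Big\lfloor\frac{\delta D}2\Big\rfloor,\qquad
m:=\Big\lceil\frac h\Lambda\Big\rceil,\qquad b:=\frac w{20R},\qquad \beta:=2^{-b}.
\end{gather*}
Since $\Lambda=2^{O(k)}$ and $\Delta=2^{O(k)}M$, condition \eqref{eq:hyp} with a large $C$
implies that
\begin{equation}\label{eq:master}
b\ge128\Lambda\Delta\qquad\text{and}\qquad D\ge256\Lambda^3L .
\end{equation}
In particular, $h\ge\delta D/4$, $m\ge D/(32\Lambda^3)\ge8L$ and
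$\Lambda\Delta\le D\le h\Lambda\Delta$.

\subsection{Constructing the instances}
Divide the first $h\lfloor D/h\rfloor$ rows of a $D\times D$ matrix into \emph{bands} of
$h$ consecutive rows. Write $u_I$ for the restriction of a vector $u$ to a set $I$ of
coordinates.

\begin{lemma}\label{le:spread}
There is an orthogonal $D\times D$ matrix $G$ such that $\|u_I\|\ge\beta\|u\|$ whenever
$|I|\ge\delta D$ and $u$ lies in the span of the rows of one band of $G$.
\end{lemma}
\begin{proof}
For a standard Gaussian vector $\zeta\in\R^D$ and $t>0$, Markov's inequality gives
\[
\Pr(\|\zeta_I\|\le t\|\zeta\|)\le
\E\exp\Big(\frac{\|\zeta\|^2}4-\frac{\|\zeta_I\|^2}{4t^2}\Big)\le2^{D/2}t^{|I|}.
\]
Let $G$ be Haar distributed. For each band, fix a $\beta$-net, of size at most
$(3/\beta)^h$, of the unit vectors supported on that band. For a net point $v$, the
vector $G^Tv$ is distributed as $\zeta/\|\zeta\|$. The probability that
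$\|(G^Tv)_I\|\le2\beta$ for some band, some $v$ and some $I$ is thus at most
\[
D\,2^D(3/\beta)^h\,2^{D/2}(2\beta)^{\delta D}\le2^{5D}\beta^{\delta D/2}<1 .
\]
Outside this event, the triangle inequality gives the claim.
\end{proof}

Let $\bar G$ be the $\nu D\times D$ matrix obtained by stacking $\nu$ copies of $G$. Let
$A_1$ and $A_2$ be $\nu D\times D$ matrices with independent entries, uniform on
$[-1,1]$. Square brackets denote entrywise rounding towards zero to a multiple of
$\eta$. Define the $n\times d$ matrices
\[
X:=\begin{pmatrix}\eta[A_1]&[\bar G]\\ {[\bar G]}&\eta[A_2]\\0&0\end{pmatrix},\qquad
\bar X:=\begin{pmatrix}0&\bar G\\ \bar G&0\\0&0\end{pmatrix}.
\]
Let $u_0:=D^{-1/2}(1,\dots,1)^T\in\R^D$, $\bar u_0:=(u_0,0)\in\R^d$ and
$Y:=[\bar X\bar u_0]$. We have $\bar X^T\bar X=\nu I$ and $\|X-\bar X\|\le\eta n$, where
$\eta\le n^{-C}$. Hence $\chi\le2$ and $\lambda_{\min}(X^TX)\ge\nu/2\ge n/(4d)$. The rows
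have squared norm at most $2$, so $\kappa\le8d$.

Fix a deterministic algorithm that satisfies the bounds of the theorem.

\subsection{Bounding the number of alternations}
A \emph{window} is specified by one of the $\nu$ copies, a band, and a shift $\sigma$
modulo $D$. In row $j$ of that band of that copy, $0\le j<h$, it contains the columns
$\sigma+j\Lambda\Delta+i$ modulo $D$, for $0\le i<\Lambda\Delta$. We take these positions
in both $A_1$ and $A_2$. Each half of a window thus has $h\Lambda\Delta$ positions, at
most $2h\Lambda\Delta/D$ of which lie in any one column.

A given entry belongs to a uniformly chosen window with probability at most
$2h\Lambda\Delta/(\nu D^2)$, and there are at most $knd\le8k\nu D^2$ reads. Some window
therefore receives at most $16kh\Lambda\Delta$ reads in expectation. Fix it, and let
$\mathcal U\subset\R^D$ be the span of the rows of $G$ in its band.

A \emph{selection} picks, in each half of the window, $m$ rows and $\Delta$ positions of
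the window in each of these rows. The number of selections is at most
\begin{equation}\label{eq:count}
\Big(\binom hm\binom{\Lambda\Delta}{\Delta}^{m}\Big)^2\le(e\Lambda)^{4m\Delta}
\le\beta^{-m/32}.
\end{equation}
A selection \emph{suits} a run if the sequence of reads can be cut into at most $2K+1$
intervals, none of which contains selected positions from both halves.

\begin{lemma}\label{le:meander}
With probability at least $7/8$, some selection suits the run.
\end{lemma}
\begin{proof}
Let $P_1$ and $P_2$ be disjoint non-empty sets whose elements occur at most $a_1$ and
$a_2$ times, respectively, in a sequence. We claim that each has a subset of relative
size at least $2^{-a_1-a_2}$, such that the sequence can be cut into at most $a_1+a_2+1$
intervals, none of which meets both subsets. This is clear if $a_1a_2=0$. If fewer than
half of the elements of each set occur, keep those that do not occur. Otherwise, take
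the shortest prefix that contains at least half of one of the sets, say $P_1$. It
contains fewer than half of $P_2$. Keep the elements of $P_1$ that occur in the prefix
and the elements of $P_2$ that do not. The claim follows by induction, applied to the
rest of the sequence with bounds $a_1-1$ and $a_2$.

With probability at least $7/8$, the window receives at most $128kh\Lambda\Delta$ reads.
In each of its halves, at least half of the positions are then read at most $K$ times.
Applied to these positions, the claim retains at least
$4^{-K}h\Lambda\Delta/2=2h\Delta$ positions in each half. The rows with fewer than
$\Delta$ retained positions account for fewer than $h\Delta$ of them. So at least
$h/\Lambda$ rows have $\Delta$ or more retained positions.
\end{proof}

\subsection{From the algorithm to a protocol}
In this subsection and the next, we fix a selection, independently of any run, and
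the values of all unselected entries. For $i=1,2$, let $Z_i$ be the $D\times D$ block of
$A_i$ that contains the window, with the unselected entries replaced by $0$. Player $i$
holds $Z_i$. Bounding row and column sums gives $\|Z_i\|\le\omega/2$, where
$\omega:=2\Lambda\Delta$. Let $(s)$ denote $1$ if $s$ is odd and $2$ if $s$ is even, and set
\[
u_s:=G^TZ_{(s)}u_{s-1}\in\mathcal U,\qquad s\ge1 .
\]

\begin{lemma}\label{le:protocol}
There is a deterministic protocol with messages $0,\dots,R-1$, where message $s$ is sent
by player $(s)$, whose total length is at most $8R^2Mdw$ and which has the following
properties.
\begin{enumerate}
\item For $1\le s<R$, messages $0,\dots,s$ determine a vector $\tilde u_s\in\mathcal U$
with $\|\tilde u_s-u_s\|\le\beta^{3R+1}$.
\item The messages determine a vector $\hat u$ such that
$\|\hat u-u_R\|\le\beta^{3R+1}$ whenever the selection suits the run and the algorithm
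attains accuracy $2^{-Ckw}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=X_0+X_1+X_2$, where $X_i$ contains the selected entries of player $i$ and $X_0$
contains the unselected entries. Since $X_1$ and $X_2$ occupy different rows,
\[
X^TX=H_0+H_1+H_2,\qquad H_0:=X_0^TX_0,\qquad H_i:=X_i^TX_0+X_0^TX_i+X_i^TX_i .
\]
Let $a:=\eta/\nu$. Player $i$ knows $T_i:=a^{-1}(H_0+H_i)^{-1}H_i$. As $X_1^TY=0$,
player $2$ knows $y_0:=(H_0+H_2)^{-1}X^TY$. The matrices $X_0$ and $X_0+X_i$ are within
$\eta n$ of $\bar X$. Hence $\nu(H_0+H_i)^{-1}=I+O(\eta n)$ and
$H_i/\eta=W_i+O(\eta n^2)$, where
\[
W_1:=\begin{pmatrix}0&Z_1^TG\\G^TZ_1&0\end{pmatrix},\qquad
W_2:=\begin{pmatrix}0&G^TZ_2\\Z_2^TG&0\end{pmatrix}.
\]
It follows that $\|T_i-W_i\|\le\sqrt\eta$, $\|T_i\|\le\omega$ and
$\|y_0-\bar u_0\|\le\sqrt\eta$.

Let $y_s:=T_{(s)}y_{s-1}$ and $\bar u_s:=W_{(s)}\bar u_{s-1}$. Then $\bar u_s$ equals
$(u_s,0)$ for even $s$ and $(0,u_s)$ for odd $s$. By induction,
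\begin{equation}\label{eq:ys}
\|y_s\|\le2\omega^s,\qquad \|y_s-\bar u_s\|\le(s+1)\omega^s\sqrt\eta .
\end{equation}
We have $X^TXy_0=X^TY+H_1y_0$ and
$aX^TXy_s=H_{(s)}y_{s-1}+aH_{(s+1)}y_s$ for $s\ge1$. As $a\omega\le1/2$, telescoping gives
\begin{equation}\label{eq:series}
\theta^*=\sum_{s\ge0}(-a)^sy_s,\qquad\|\theta^*\|\le4 .
\end{equation}

In round $s$, player $(s)$ continues the simulation of the algorithm until it stops or
requests an entry held by the other player. The message contains the current state and
step number. It also contains a vector $\hat y_s$, obtained by rounding $y_0$ (if $s=0$)
or $T_{(s)}\hat y_{s-1}$ (if $s\ge1$) to multiples of $\eta^{2R+2}$. Each rounding has
norm at most $a^R\eta$, so
\begin{equation}\label{eq:yhat}
\|\hat y_s-y_s\|\le(s+1)\omega^sa^R\eta,\qquad 0\le s<R .
\end{equation}
A coordinate of $\hat y_s$ takes at most $(2R+3)w$ bits. A message therefore takes at
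most $(M+2R+4)dw\le8RMdw$ bits.

If the selection suits the run, the simulation ends within these $R$ rounds, and the
messages determine $\hat\theta$. If the simulation has not ended, set $\hat\theta:=0$. Let
\[
\hat y_R:=(-a)^{-R}\Big(\hat\theta-\sum_{s<R}(-a)^s\hat y_s\Big).
\]
We may assume that $Ck\ge2R+2$, so that accuracy $2^{-Ckw}$ implies
$\|\hat\theta-\theta^*\|\le a^R\eta$. In this case \eqref{eq:series} and \eqref{eq:yhat}
give $\|\hat y_R-y_R\|\le5\eta+4a\omega^{R+1}$. Together with \eqref{eq:ys}, this shows
that
\[
\|\hat y_s-\bar u_s\|\le(2R+10)\omega^{R+1}\sqrt\eta\le\beta^{-R-2}\beta^{10R}
\le\beta^{3R+1}
\]
for all $s<R$, and also for $s=R$ under the hypotheses of the second property. Let
$\tilde u_s$ and $\hat u$ be the projections onto $\mathcal U$ of the appropriate halves of
$\hat y_s$ and $\hat y_R$.
\end{proof}

\subsection{Bounding the success probability of the protocol}
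Call a linear subspace of $\R^D$ \emph{small} if its dimension is at most $m/4$.

\begin{lemma}\label{le:ball}
Let $r>0$, and let $\zeta\in\R^D$ be Gaussian with independent coordinates and any mean.
Suppose that at least $m/2$ coordinates have standard deviation at least
$\beta r/\sqrt D$. Then $\Pr(\dist(\zeta,E)\le2\beta^3r)\le\beta^{m/4}$ for every small $E$.
\end{lemma}
\begin{proof}
The vectors that are supported on these coordinates and orthogonal to $E$ form a space
of dimension $j\ge m/4$. The projection of $\zeta$ onto it has density at most
$(2\pi\beta^2r^2/D)^{-j/2}$. A ball of radius $t$ in that space has volume at most
$(2\pi et^2/j)^{j/2}$. The probability is thus at most $(2\beta^2\sqrt{eD/j})^j$. This is
at most $\beta^j$, by \eqref{eq:master} and the bound $D/j\le128\Lambda^3$.
\end{proof}

Consider one of the players, and let $I_1,\dots,I_m$ be the sets of selected columns in
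that player's $m$ rows. Given vectors $u^1,\dots,u^{i-1}$, with $i\le L$, let
\[
\sigma_j(u):=\dist\big(u_{I_j},{\rm span}(u^1_{I_j},\dots,u^{i-1}_{I_j})\big).
\]
Call $u$ \emph{$r$-degenerate} if $\sigma_j(u)\le\beta r/\sqrt D$ for at least $m/2$
indices $j$.

\begin{lemma}\label{le:cover}
Given $u^1,\dots,u^{i-1}$, there are at most $2^m$ small subspaces such that every
$r$-degenerate $u\in\mathcal U$ is within distance $r$ of one of them.
\end{lemma}
\begin{proof}
We build one subspace for each set $J$ of at least $m/2$ indices. Repeatedly pick an
index $j\in J$ such that $I_j$ contains at least $\Delta/2$ columns not covered by
earlier picks. Stop when at least $\delta D$ columns are covered. This procedure cannot
get stuck. If it did, more than $m\Delta/4$ selected positions would lie in fewer than
$\delta D$ columns, whereas these columns contain at most
$2\delta h\Lambda\Delta\le m\Delta/4$ positions of this half of the window.

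Let $t\le2\delta D/\Delta+1$ be the number of picks, let $I'_j$ be the new columns covered
by pick $j$, and let $I$ be their union. The direct sum $E_0\subset\R^I$ of the spaces
${\rm span}(u^1_{I'_j},\dots,u^{i-1}_{I'_j})$ has dimension at most
\[
tL\le\frac{\delta D}{32\Lambda}+L\le\frac m4 .
\]
If $\sigma_j(u)\le\beta r/\sqrt D$ for all $j\in J$, then $\dist(u_I,E_0)\le\beta r$,
because $t\le D$. By Lemma~\ref{le:spread}, the restriction map from $\mathcal U$ to
$\R^I$ has a left inverse of norm at most $1/\beta$. The image of $E_0$ under this
inverse is small, and $u$ is within distance $r$ of it.
\end{proof}

\begin{lemma}\label{le:rounds}
In the protocol of Lemma~\ref{le:protocol},
$\Pr(\|\hat u-u_R\|\le\beta^{3R+1})\le\beta^{m/16}$.
\end{lemma}
\begin{proof}
Set $\tilde u_0:=u_0$ and $\tilde u_R:=G^TZ_{(R)}\tilde u_{R-1}$. As $1+\omega\le1/\beta$,
\begin{equation}\label{eq:step}
\|\tilde u_{s+1}-G^TZ_{(s+1)}\tilde u_s\|\le\beta^{3R},\qquad0\le s<R .
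\end{equation}
Let $\tau_s$ consist of messages $0,\dots,s$. For $1\le s\le R$, define
\[
p_s:=\E\sup_{E\text{ small}}
\Pr\big(\dist(\tilde u_s,E)\le\beta^{3s}\,\big|\,\tau_{s-1}\big).
\]
Let $\lambda$ be the standard Gaussian measure on the $m\Delta$ entries of one player.
Their uniform law is at most $A\lambda$, with $A:=4^{m\Delta}$.

The matrix $Z_1$ is independent of $\tau_0$. Under $\lambda$, the vector $Z_1u_0$ has
independent coordinates, $m$ of which have standard deviation $\sqrt{\Delta/D}$. By
\eqref{eq:step} and Lemma~\ref{le:ball} with $r=1$, we get
$p_1\le A\beta^{m/4}\le\beta^{m/8}$.

Now let $1\le s<R$ and $r:=\beta^{3s}$, and let $E$ be a small subspace that depends on
$\tau_s$. We apply Lemma~\ref{le:sample} with $\xi=Z_{(s)}$, $z=Z_{(s+1)}$ and
$\tau=\tau_{s-1}$. Given $\tau=t$, message $s$ is a function of $\xi$. Hence so are
$\tilde u_s=u(\xi)$ and $E=E(\xi)$. By \eqref{eq:step}, the event
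$\dist(\tilde u_{s+1},E)\le\beta^3r$ is contained in
\[
\mathcal E_t:=\{(\xi,z):\dist(z\,u(\xi),GE(\xi))\le2\beta^3r\}.
\]
Call $\xi$ exceptional if $u(\xi)$ is $r$-degenerate with respect to
$u(\xi^1),\dots,u(\xi^{i-1})$ and the column sets of player $(s+1)$. By
Lemma~\ref{le:cover}, we can take $\E\,p(\tau)\le2^mp_s$.

Under $\lambda$, and given $z\,u(\xi^1),\dots,z\,u(\xi^{i-1})$, the vector $z\,u(\xi^i)$
is Gaussian with independent coordinates. In the $j$-th selected row, its standard
deviation is $\sigma_j(u(\xi^i))$. Applying Lemma~\ref{le:ball} for $i=1,\dots,L$ in turn
shows that we can take $q=\beta^{m/4}$.

It remains to bound $(AN)^{1/L}$. We have $A^{1/L}=2^{128\Lambda m}\le\beta^{-m/16}$.
Since $w=20Rb$ and $d\le64\Lambda^3m$, we also have
$\log N\le8R^2Mdw\le Lmb/16$. Lemma~\ref{le:sample} therefore gives
\[
p_{s+1}\le2^mp_s+\beta^{m/8}.
\]
Thus $p_R\le2^{Rm}\beta^{m/8}\le\beta^{m/16}$. If $\|\hat u-u_R\|\le\beta^{3R+1}$, then
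$\tilde u_R$ is within $\beta^{3R}$ of ${\rm span}(\hat u)$. This subspace is small and is
determined by $\tau_{R-1}$, so the event has probability at most $p_R$.
\end{proof}

\subsection{Combining the bounds}
By Lemmas~\ref{le:protocol} and~\ref{le:rounds}, averaged over the unselected entries,
the probability that a given selection suits the run and the output has accuracy
$2^{-Ckw}$ is at most $\beta^{m/16}$. By Lemma~\ref{le:meander} and \eqref{eq:count}, the
algorithm attains this accuracy with probability at most
$1/8+\beta^{-m/32}\beta^{m/16}\le1/4$. \qed

\section{Proof of Theorem~\ref{th:sparse}}\label{se:sparse}
The notation of the previous appendix is no longer in force. Choose an integer $t\ge6k$
such that
\begin{equation}\label{eq:t}
\sum_{s=6k}^t\rho^{4s}\ge\frac34\cdot\frac{\rho^{24k}}{1-\rho^4},
\end{equation}
and set $a:=10t(k+t)$, $r:=(k+t)a$ and $\delta:=2^{-rt}/(5t)$. Let $g$ be a power of $4$
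with $\ln(g+1)/g\le\delta^2/32$. All these numbers depend only on $\rho$ and $k$. The
symbol $o_P(1)$ denotes a quantity that tends to $0$ in probability.

\subsection{Constructing the instances}
View $x\in\R^{VB}$ as a list of pieces $x_1,\dots,x_V\in\R^B$. Divide $\{1,\dots,V\}$ into
\emph{groups} of $g$ consecutive indices. Let $J$ be the orthogonal matrix that combines
the pieces in each group through a $g\times g$ Hadamard matrix with entries
$\pm g^{-1/2}$. For a permutation $\pi$ of the indices, let $(Px)_v:=x_{\pi(v)}$ and
$Q:=JPJ$.

Draw an arc from $v'$ to $v$ for each $u$ in the group of $v$ such that $\pi(u)$ is in
the group of $v'$. Every index has $g^2$ incoming and $g^2$ outgoing arcs, and $(Qx)_v$ is
a sum of terms $\pm x_{v'}/g$ over the incoming arcs. We fix $\pi$ with two properties.
\begin{description}
\item[(P1)] For any sets $C,C'$ of indices, the fraction of arcs that go from $C'$ to
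$C$ is within $\delta$ of $|C||C'|/V^2$.
\item[(P2)] Join the groups of $u$ and $\pi(u)$ by an edge, for every $u$. In the
resulting multigraph, for each fixed radius, all but $o(V)$ groups have a neighbourhood
of that radius without cycles.
\end{description}
To see that $\pi$ exists, choose it uniformly. The fraction in (P1) is
$V^{-1}\sum_u\phi_C(u)\phi_{C'}(\pi(u))$, where $\phi_C(u)$ is the density of $C$ in the
group of $u$. Its mean is $|C||C'|/V^2$, and a transposition changes it by at most $2/V$.
By Azuma's inequality, it deviates by more than $\delta$ with probability at most
$2e^{-\delta^2V/8}$. There are at most $(g+1)^{2V/g}\le e^{\delta^2V/16}$ pairs
$(\phi_C,\phi_{C'})$, so (P1) holds with probability $1-o(1)$. An exploration of radius $j$
around a group finds a cycle with probability $g^{O(j)}/V$. Markov's inequality, with
$j$ growing slowly, gives (P2).

Let $O$ be block diagonal, with independent Haar orthogonal $B\times B$ blocks
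$O_1,\dots,O_V$. Let $y\in\R^{VB}$ be such that every piece of $Qy$ is the first basis
vector $e_1$. Define
\[
X:=I-\rho\begin{pmatrix}0&OJ\\PJ&0\end{pmatrix},\qquad Y:=(y,0),
\]
and round the entries of $X$ towards zero to multiples of $B^{-2}$. The first two
assertions of the theorem hold, because rounding changes $X$ by $O(1/B)$ in norm. It
also changes $\theta^*$ by $o(\|\theta^*\|)$. We may thus let $\theta^*$ denote the solution
of the unrounded system, and let a read of the $v$-th block row, $v\le V$, reveal $O_v$
exactly. The other block rows are deterministic. We have $\theta^*=(x^*,\rho PJx^*)$, with
\begin{equation}\label{eq:xstar}
x^*=\sum_{s\ge0}\rho^{2s}y_s,\qquad y_s:=(OQ)^sy,\qquad\|y_s\|^2=V .
\end{equation}

For a walk $W=(v_1,\dots,v_s)$ along the arcs, let $z_W:=O_{v_s}\cdots O_{v_1}e_1$, a unit
vector. For $s\ge1$, the piece $(y_s)_v$ is the sum of the terms $\pm g^{1-s}z_W$ over
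the $g^{2s-2}$ walks with $s$ indices that end at $v$.

\begin{lemma}\label{le:orth}
Fix a bound on the lengths of the walks. For all but $o(V)$ indices $v$, any two
distinct walks $W,W'$ that end at $v$ satisfy $\E\langle z_W,z_{W'}\rangle^2=1/B$ and
$\E\langle z_W,(y_0)_v\rangle^2\le g^2/B$.
\end{lemma}
\begin{proof}
Take $v$ in a group whose neighbourhood has no cycle. Deleting the common final part of
$W$ and $W'$ leaves $\langle z_W,z_{W'}\rangle$ unchanged. At least one of the two
remaining walks is non-empty, and its last index $u$ occurs nowhere else in either of
them. The inner product then has the form $\langle O_u\zeta,\zeta'\rangle$, with unit vectors
$\zeta,\zeta'$ independent of $O_u$. This gives the first claim. The second follows in the
same way, because $v$ occurs once in $W$ and $\|(y_0)_v\|\le g$.
\end{proof}

\subsection{Counting the late walks}
Fix a deterministic algorithm, and let $\hat x$ be the first half of its output. Cut its
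run into $ka$ phases of at most $\lceil V/a\rceil$ steps. Let $I_j$ be the set of indices
$v$ for which $O_v$ is read in phase $j$. We call $(I_1,\dots,I_{ka})$ the
\emph{schedule}. It depends on the input, and has at most $2^{rV}$ possible values.

After the output is produced, append $t$ fixed sweeps through all the indices, each cut
into $a$ phases of at most $\lceil V/a\rceil$ indices. This defines $I_1,\dots,I_r$. A
\emph{class} is a maximal set of indices that belong to exactly the same sets $I_j$.
There are at most $2^r$ classes.

Let $6k\le s\le t$. A sequence $(v_1,\dots,v_s)$ is \emph{late} if
\begin{enumerate}
\item no set $I_j$, $j\le r$, contains two consecutive terms $v_i$ and $v_{i+1}$, and
\item there are no phases $j_1<\dots<j_s\le ka$ with $v_i\in I_{j_i}$ for all $i$.
\end{enumerate}
This property depends only on the classes of the terms. Let $q_s$ be the fraction of
the walks with $s$ indices that are late.

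\begin{lemma}\label{le:late}
For every schedule, $q_s\ge1/2$.
\end{lemma}
\begin{proof}
First let the $v_i$ be independent and uniform. The first condition fails with
probability at most $t\sum_j(|I_j|/V)^2\le t(k+t)\cdot2/a=1/5$. The second fails with
probability at most
\[
\sum_{j_1<\dots<j_s\le ka}\ \prod_i\frac{|I_{j_i}|}V\le\frac{k^s}{s!}\le(e/6)^6<\frac1{100}.
\]
By bilinearity, (P1) extends from indicators of sets to functions with values in
$[0,1]$. Replacing the steps of a uniform walk by independent draws, one at a time,
therefore changes the probability of a given sequence of classes by at most $t\delta$.
Summing over the sequences of classes gives a total change of at most
$2^{rt}t\delta=1/5$.
\end{proof}

For a class $C$, let $O_C$ be the matrix $O$ with the blocks outside $C$ replaced by $0$.
The contribution of the late walks to $y_s$ is
\[
F_s:=\sum_{(C_1,\dots,C_s)\text{ late}}O_{C_s}Q\cdots O_{C_1}Qy .
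\]
By Lemma~\ref{le:orth}, for $6k\le s,s'\le t$ and every fixed $i\ge0$,
\begin{equation}\label{eq:gram}
\frac{\langle F_s,F_{s'}\rangle}V=q_s1_{s=s'}+o_P(1),\qquad
\frac{\langle F_s,y_i\rangle}V=q_s1_{s=i}+o_P(1).
\end{equation}
The dependence of the schedule on the input is harmless here. Indeed, each error is at
most $1/V$ times the sum of the absolute values of all the cross terms of the relevant
lengths, whether the walks are late or not. In the same way, distinct $y_i$ have inner
product $o_P(V)$. The tail of the series \eqref{eq:xstar} decays geometrically, and so
\begin{equation}\label{eq:corr}
\frac{\langle F_s,x^*\rangle}V=\rho^{2s}q_s+o_P(1),\qquad
\frac{\|x^*\|^2}V=\frac1{1-\rho^4}+o_P(1).
\end{equation}

\subsection{Bounding the correlation with the output}
\begin{lemma}\label{le:fresh}
For $6k\le s\le t$, we have $|\langle F_s,\hat x\rangle|\le o_P(1)\sqrt V\,\|\hat x\|$.
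\end{lemma}
\begin{proof}
Fix $\eta>0$, a possible schedule, and a late sequence of classes $(C_1,\dots,C_s)$ for
that schedule. Modify the algorithm so that it stops, with output $0$, if it requests a
block $O_v$ with $v\notin I_j$ in phase $j$. This does not affect the runs that have the
given schedule. Phase $j$ now depends only on the previous state and on
$(O_v)_{v\in I_j}$.

Let $j_0:=0$, and let $j_i$ be the first phase after $j_{i-1}$ with $C_i\subset I_{j_i}$.
These phases exist because of the appended sweeps, and $j_s>ka$ because the sequence
is late. Let $\tilde u_0:=y$. Let $\tilde u_i$ be $O_{C_i}Q\tilde u_{i-1}$, rounded towards
zero to multiples of $1/B$. Each rounding has norm at most $\sqrt{V/B}$, and the pieces
of $Q\tilde u_i$ have norm at most $c_0:=g^t$.

Let phase $j_i$ compute and announce $\tilde u_i$. Let $\tau_j$ consist of the states at
the ends of phases $1,\dots,j$ and of the announcements made in these phases. It takes
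at most $N$ values, with $\log N=O(S+VB\log B)=o(VB^2)$. We can thus choose an integer
$L\ge1$ such that
\[
L=o(B)\qquad\text{and}\qquad N^{1/L}=e^{o(VB)}.
\]
Let $\Pi_E$ be the orthogonal projection onto a subspace $E$, and define
\[
p_i:=\E\sup_{\dim E\le LV}
\Pr\big(\|\Pi_E\tilde u_i\|\ge4^i\eta\sqrt V\,\big|\,\tau_{j_i-1},(O_v)_{v\notin C_i}\big).
\]
The supremum is a maximum over finitely many events, as $\tilde u_i$ has finitely many
values.

We need a tail bound. Let $\zeta\in\R^{VB}$ have independent pieces, each uniform on a
sphere of radius at most $c_0$, centred at $0$, in a subspace of dimension at least
$B/2$. For a unit vector $\phi$ and a real $\alpha$, we have
$\E e^{\alpha\langle\phi,\zeta\rangle}\le e^{\alpha^2c_0^2/B}$. If $\dim E\le LV$, a union bound
over a $1/2$-net of the unit sphere of $E$ gives
\begin{equation}\label{eq:tail}
\Pr(\|\Pi_E\zeta\|\ge2\eta\sqrt V)\le q:=5^{LV}\exp\Big(-\frac{\eta^2VB}{4c_0^2}\Big).
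\end{equation}
The class $C_1$ is not read before phase $j_1$. Hence $p_1\le q$ once
$B^{-1/2}\le\eta$.

Now let $1\le i<s$. The classes $C_i$ and $C_{i+1}$ are distinct, and no phase has access
to both. Condition on all the blocks outside these two classes, and set $\xi=O_{C_i}$,
$z=O_{C_{i+1}}$ and $\tau=\tau_{j_i-1}$. Each value of $\tau$ is taken on a product set. The
phases $j_i,\dots,j_{i+1}-1$ have no access to $C_{i+1}$. Given $\tau$, the vector
$Q\tilde u_i$ is therefore a function $u(\xi)$ of $\xi$ alone. So is $\tau_{j_{i+1}-1}$, and
so is a subspace $E(\xi)$ that attains the supremum in the definition of $p_{i+1}$. The
event in that definition is contained in
\[
\mathcal E_\tau:=\{(\xi,z):\|\Pi_{E(\xi)}\,z\,u(\xi)\|\ge(4^{i+1}-1)\eta\sqrt V\}.
\]

Given $\xi^1,\dots,\xi^{l-1}$, with $l\le L$, let $E'$ be the direct sum over $v$ of the
spaces spanned by the pieces $u(\xi^1)_v,\dots,u(\xi^{l-1})_v$. Its dimension is at most
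$LV$. Call $\xi$ exceptional if $\|\Pi_{E'}u(\xi)\|\ge4^i\eta\sqrt V$. Since $Q$ is
orthogonal, and $\xi$ is independent of $z$ given $\tau$, the conditional probability of
this event is at most the supremum in the definition of $p_i$.

Suppose that $\xi^l$ is not exceptional, and let $u^\perp:=u(\xi^l)-\Pi_{E'}u(\xi^l)$.
Then $(\xi^l,z)\in\mathcal E_\tau$ implies $\|\Pi_{E(\xi^l)}zu^\perp\|\ge2\eta\sqrt V$. Under
the Haar law of $z$, condition on the restriction of $z$ to $E'$. This determines the
events for $\xi^1,\dots,\xi^{l-1}$. The vector $zu^\perp$ then satisfies the hypotheses of
\eqref{eq:tail}, because $L\le B/2$. Lemma~\ref{le:sample} applies with $A=1$. Averaging
over the blocks on which we conditioned, we obtain
\[
p_{i+1}\le p_i+N^{1/L}q .
\]
Consequently, $p_s\le e^{-cVB}$ eventually, for some $c>0$ that depends only on $\eta$,
$\rho$ and $k$.

Since $j_s>ka$, the vector $\hat x$ is determined by $\tau_{j_s-1}$. Taking
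$E={\rm span}(\hat x)$ shows that, outside an event of probability $p_s$,
\[
|\langle O_{C_s}Q\cdots O_{C_1}Qy,\hat x\rangle|
\le(4^t\eta+tB^{-1/2})\sqrt V\,\|\hat x\| .
\]
There are at most $2^{rV}2^{rt}=e^{o(VB)}$ choices of a schedule and of a sequence of
classes. With probability $1-o(1)$, this inequality thus holds for the actual schedule,
the actual output and all the late sequences. As $F_s$ has at most $2^{rt}$ terms and
$\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Combining the bounds}
If $\|\hat x\|>2\|\theta^*\|$, the output does not have the required accuracy. Otherwise
$\|\hat x\|=O(\sqrt V)$, and Lemma~\ref{le:fresh} and \eqref{eq:corr} give
\[
\frac{\langle F_s,x^*-\hat x\rangle}V=\rho^{2s}q_s+o_P(1).
\]
Let $F:=\sum_{s=6k}^t\rho^{2s}F_s$. By \eqref{eq:gram}, Lemma~\ref{le:late} and
\eqref{eq:t},
\[
\frac{\|x^*-\hat x\|^2}V\ge\frac{2\langle F,x^*-\hat x\rangle-\|F\|^2}V
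=\sum_{s=6k}^t\rho^{4s}q_s+o_P(1)\ge\frac38\cdot\frac{\rho^{24k}}{1-\rho^4}+o_P(1).
\]
Since $\|\theta^*\|^2\le2\|x^*\|^2$, it follows from \eqref{eq:corr} that
\[
\frac{\|\hat\theta-\theta^*\|^2}{\|\theta^*\|^2}\ge\frac3{16}\rho^{24k}+o_P(1).
\]
The right-hand side exceeds $\rho^{24k}/9$ by a fixed margin with probability $1-o(1)$,
and this margin absorbs the rounding of $X$. \qed

\end{document}
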